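# POLICY IMPROVEMENT UNDER AN OVERSIZED TRAINING-LOSS BUDGET IN ROBUST REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust offline reinforcement learning methods such as GIRO optimize a policy against every world model whose training loss is within a budget. Existing performance guarantees for this objective deteriorate as the budget grows, and the robust value itself tends to zero. We ask whether an oversized budget can make the policy worse than the data it was trained on. For finite goal-reaching MDPs under the log loss, we show that it barely can. At every budget, every optimal robust policy retains at least a fraction $2e^{-3/4}>0.944$ of the success rate of the data in the fitted model, whatever the horizon, number of states or coverage. Nothing is lost below an explicit budget that depends only on that success rate, or at any budget if states record their history. In the true environment, the only additional cost is a statistical error that does not depend on the budget. A five-state example shows that the constant cannot be 1 in general. No positive constant is possible for the rectangular hull of the set, or when non-binary rewards are kept outside the budget.

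## 1 INTRODUCTION

A policy trained in a learned simulator can exploit the simulator's mistakes. One remedy is to train it against the least favorable model among those that fit the offline data. GIRO (Anonymous, 2027), following Wen & Yang (2026), does this for generative world models by admitting every model whose training loss lies below a budget. All state–action pairs share that budget, so the uncertainty set is non-rectangular.

The budget is hard to choose. GIRO tunes it for each task as a multiple of the pretraining loss, without reference to the sample size, and its theory concerns how well the resulting problem is optimized. This leaves open the quality of the solution when the budget is much larger than the statistical error of the model.

The usual analysis of pessimism cannot settle this. It bounds the performance of a policy from below by its robust value, which in our setting decays exponentially with the budget. Guarantees that survive an arbitrary radius have instead been obtained by changing the objective to a worst-case *difference* from a reference policy (Petrik et al., 2016; Bhardwaj et al., 2023).

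We show that, for goal-reaching tasks, the unchanged objective nearly has this property. Suppose a fraction $p$ of the recorded episodes succeed. In the fitted model, every optimal robust policy succeeds with probability at least $0.944\,p$, at every budget. It succeeds with probability at least $p$ if the excess-loss budget is below $p\log 2+\log(1-p/2)$ per episode. We prove the corresponding bounds against every smaller budget as well, which transfers them to the true environment.

The proof has two steps. First, convex duality shows that the robust policy imitates a selection of successful experience that owes as little as possible to lucky transitions. The second and main step bounds how much luck remains when this selection is thinned. We decompose luck over the levels of the worst-case value function. At each level, two conservation laws remove all dependence on the MDP and leave a one-dimensional integral, which produces the constant.

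Finally, we give three examples. The first shows that a small loss does occur. The other two show that the guarantee needs the budget to be shared across state–action pairs and to cover the reward.

## 2 RELATED WORK

**Likelihood-Based Uncertainty Sets.** Wiesemann et al. (2013) build likelihood confidence regions for MDPs and optimize over rectangular approximations of them. Uehara & Sun (2022) and Rigter et al. (2022) optimize against models that fit the data on average, and Xie et al. (2021) give a model-free analogue. Such analyses bound the loss against the behavior policy by a quantity that grows with the radius of the set. Our bound is uniform in the radius. Weltevrede et al. (2026) also find that the form of pessimism can matter more than its amount, in the different setting of generalization under symmetries.

**Safe Policy Improvement.** Petrik et al. (2016) minimize worst-case regret against a baseline, and Laroche et al. (2019) revert to the baseline where data are scarce. Cheng et al. (2022) use relative pessimism to obtain improvement over a wide range of hyperparameters. Bhardwaj et al. (2023) show that its model-based version never degrades a reference policy if the true model is in the set. Their result is exact and allows general model classes, but it depends on the relative objective. To our knowledge, no guarantee uniform in the budget was known for the absolute objective studied here.

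**Imitating Successes.** Imitating successful episodes is a classical improvement step (Dayan & Hinton, 1997), which Russo (2026) identifies as the solution of a trust-region problem. Paster et al. (2022) and Yang et al. (2023) stress that outcome conditioning confuses skill with luck. Our measure of luck is the conditional mutual information that Yang et al. constrain to be zero. The duality in Section 4 is a tool built from two known ideas: the variational bound of planning as inference (Toussaint & Storkey, 2006), and geometric programming for parametric MDPs (Cubuktepe et al., 2017).

## 3 PRELIMINARIES

**Goal-Reaching MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite. Episodes start at $s_0\in\mathcal S$ and end in success $\top$ or failure $\bot$. A kernel $Q$ assigns to each pair $x=(s,a)$ a distribution on $\bar{\mathcal S}=\mathcal S\cup\{\top,\bot\}$. Cycles are allowed. For a stationary randomized policy $\pi$, let $V_\pi^Q(s)$ be the probability of ever reaching $\top$ from $s$. For a transition $e=(s,a,s')$ we write $Q_e=Q(s'\mid s,a)$.

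A random start is represented by a first transition, which is learned like any other. A discounted problem with rewards $R\in[0,1]$ is represented by stopping with probability $1-\gamma$ at each step, and declaring success with probability $R(s,a)$ upon stopping. The reward and the stopping rule are then part of the learned model.

**Offline Data.** For nonnegative weights $\nu$ on transitions, let $\nu(x)$ and $\nu(s)$ be the total weights leaving $x$ and $s\in\mathcal S$. Let $\nu(\top)$ and $\nu(\bot)$ be the weights entering the terminal states. We call $\nu$ a *flow of mass $m$* if outflow minus inflow equals $m\mathbf 1\{s=s_0\}$ at each $s\in\mathcal S$. Every function $f$ then satisfies

$$\sum_e\nu_e\,[f(s)-f(s')]=mf(s_0)-\nu(\top)f(\top)-\nu(\bot)f(\bot).\tag{1}$$

The data consist of complete episodes, and $N_e$ is the average number of occurrences of $e$ per episode. Finite population averages are also allowed. Thus $N$ is a flow of mass 1. Its success rate is $p=N(\top)$, which we assume is positive. The fitted kernel is $\hat P_e=N_e/N(x)$, with unvisited pairs sent to $\bot$.

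The data *form a tree* if no transition with $N_e>0$ enters $s_0$, and at most one enters each other state of $\mathcal S$. This holds whenever states record their history.

**Loss-Budget Uncertainty Sets.** Define the excess log loss per episode, the uncertainty set and the robust value by

$$J(Q)=\sum_eN_e\log\frac{\hat P_e}{Q_e},\qquad \mathcal P_\tau=\{Q:J(Q)\le\tau\},\qquad \Psi_\tau(\pi)=\inf_{Q\in\mathcal P_\tau}V_\pi^Q(s_0).$$

A policy is *$\tau$-optimal* if it maximizes $\Psi_\tau$. Note that $\Psi_0(\pi)=V_\pi^{\hat P}(s_0)$.

Up to a shift and rescaling of the budget, $\mathcal P_\tau$ is GIRO's fixed-encoder VAE set with an unrestricted prior and decoder. Indeed, the negative ELBO is at least the log loss of the induced kernel $Q$, with equality when the joint model is $Q$ times the encoder.

Let $\mathrm{kl}$ denote binary relative entropy. Our benchmark is the lower confidence bound on the success rate,

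$$\ell(p,\tau)=\min\{q\in[0,p]:\mathrm{kl}(p\|q)\le\tau\}.$$

It satisfies $\ell(p,0)=p$ and, by Pinsker's inequality, $\ell(p,\tau)\ge p-\sqrt{\tau/2}$.

## 4 STRUCTURE OF LOSS-BUDGET ROBUST POLICIES

In this section, we describe the optimal robust policies in terms of the data.

**Selections and Luck.** A *selection* is a flow $\nu\le N$ of mass $m>0$ with $\nu(\bot)=0$. Necessarily $m\le p$. A selection may stitch together parts of different episodes. We write $\omega=N-\nu$ for the remainder. A policy *clones* $\nu$ if $\pi(a\mid s)=\nu(s,a)/\nu(s)$ whenever $\nu(s)>0$.

With $H(\nu)=-\sum_e\nu_e\log(\nu_e/\nu(x))$, define the *luck* of a selection as

$$I(\nu)=H(N)-H(\nu)-H(N-\nu)\ \ge 0.$$

The contribution of a pair $x$ is $N(x)$ times the mutual information between the next state and the event of being selected.

**Lemma 1 (Cloning bound).** *If $\pi$ clones a selection $\nu$ of mass $m$, then for every $\tau\ge0$,*

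$$\log\Psi_\tau(\pi)\ge-\frac{\tau+I(\nu)}{m}.$$

**Certificates.** A *certificate at budget $\tau$* consists of a kernel $Q$ with $J(Q)=\tau$, a function $V:\bar{\mathcal S}\to[0,1]$ with $V(\top)=1$ and $V(\bot)=0$, and a selection $\nu$, such that for all $x=(s,a)$ and $e=(s,a,s')$:

- **(C1)** $\sum_{s'}Q(s'\mid x)V(s')\le V(s)$.
- **(C2)** $\omega_e=\omega(x)Q_e$.
- **(C3)** If $\nu(x)>0$, then $V(s)>0$ and $\nu_e=\nu(x)Q_eV(s')/V(s)$.

**Proposition 1 (Structure of optimal policies).** *A certificate exists at every budget $\tau>0$. For any certificate $(Q,V,\nu)$, the number $v=V(s_0)$ satisfies*

$$\max_\pi\Psi_\tau(\pi)=v=\exp\Big(-\frac{\tau+I(\nu)}m\Big).\tag{2}$$

*Moreover, every $\tau$-optimal policy clones a selection $\nu'$ for which $(Q,V,\nu')$ is a certificate.*

The proof is in Appendix A.1. By (C2), the adversary deletes a selection from the data and fits its model to what is left. The robust policy imitates the deleted part. For example, in a bandit with success rates $p_a$, the adversary lowers each rate to $\min(p_a,v)$, and the policy is $\pi(a)\propto N(s_0,a)(p_a-v)_+$.

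## 5 POLICY IMPROVEMENT RESULTS

Equation (2) implies $v\le e^{-\tau/p}$, so the robust value certifies almost nothing at large budgets. In this section, we show that the policy nevertheless remains good. The proofs are in Appendices A.2 and A.3.

### 5.1 Luck of a Thinned Selection

A policy that clones $\nu$ also clones $\theta\nu$ for every $\theta\in(0,1)$. By Lemma 1, its performance at smaller budgets is therefore controlled by $I(\theta\nu)$. We compare this with

$$I_0(j)=\int_0^j\log\frac{1-t}{p-t}\,dt,\qquad 0\le j\le p,$$

which is the luck of a selection of mass $j$ when the whole task is one toss of a coin with bias $p$. Let

$$\Delta=\tfrac34-\log2\approx0.0569.$$

**Lemma 2 (Luck comparison).** *Let $(Q,V,\nu)$ be a certificate with $v<p<1$. For every $\theta\in(0,1)$,*

$$I(\theta\nu)\le I_0(\theta m)+\theta m\Delta.$$

*The last term can be omitted if $v>p/(2-p)$, or if the data form a tree.*

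### 5.2 Improvement at Every Budget

**Theorem 1 (Policy improvement at every budget).** *Let $\tau>0$ and let $\pi$ be any $\tau$-optimal policy. Then, with $c=2e^{-3/4}>0.944$,*

$$\Psi_{\tau'}(\pi)\ge c\,\ell(p,\tau')\qquad\text{for all }\tau'\in[0,\tau].\tag{3}$$

*In particular, $V_\pi^{\hat P}(s_0)\ge c\,p$. Inequality (3) holds with $c=1$ in each of the following cases:*

*(a) $\Psi_\tau(\pi)>p/(2-p)$;*

*(b) $\tau<p\log2+\log(1-p/2)$;*

*(c) the data form a tree.*

The horizon, the number of states and the coverage of the data do not appear in Theorem 1. Condition (b) can be checked before training and condition (a) after it. For small $p$, condition (a) says that nothing is lost until the adversary is strong enough to push the optimal value down to about half the success rate of the data.

**Remark 1.** The successful episodes form a selection $\nu^+$ of mass $p$. Lemma 1 and (2) give $\tau/m\le(\tau+I(\nu^+))/p$, so $m\to p$ as $\tau\to\infty$. In a tree, a selection is determined by its transitions into $\top$, and hence $\nu\to\nu^+$. The infinite-budget limit is then success conditioning. Case (c) extends the known fact that this policy does not degrade performance (Russo, 2026, Corollary 4.5) to all finite budgets.

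### 5.3 Improvement in the True Environment

Suppose the data are $n$ independent episodes generated by a behavior policy $\mu$ in a true kernel $P^\star$. The policy $\mu$ may depend on the history, and episodes terminate almost surely. Let $T$ be the total number of transitions. For $\delta\in(0,1/2)$, set

$$\tau_n=\frac{|\mathcal S||\mathcal A|(|\mathcal S|+1)\log(T+1)+\log(1/\delta)}{n}.$$

**Theorem 2 (Finite-sample guarantee).** *With probability at least $1-2\delta$, simultaneously for all $\tau\ge\tau_n$ and all $\tau$-optimal $\pi$,*

$$V_\pi^{P^\star}(s_0)\ge c\Big(V_\mu^{P^\star}(s_0)-\sqrt{2\tau_n}\Big).$$

*Here $c=2e^{-3/4}$ in general, and $c=1$ in cases (a)–(c) of Theorem 1.*

The error term involves the statistical radius $\tau_n$, however large the chosen budget $\tau$ is.

## 6 EXAMPLES

We now show the limits of Theorem 1. The verifications are in Appendix A.4.

**A Small Loss Can Occur.** Table 1 describes an acyclic dataset of 2850 episodes, of which 120 fail.

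Table 1: Transition counts, with the selected counts in parentheses, and a certificate. Unlisted pairs are unvisited, and $Q$ sends them to $\bot$.

| State, action | Next states and counts | $Q$ | $V(\text{state})$ |
|---|---|---|---|
| $s_0,1$ | $s_1$: 2800 (2600); $s_2$: 50 (25) | 8/9, 1/9 | 7/15 |
| $s_1,1$ | $\top$: 1250 (1250); $s_3$: 50 (50) | 1/2, 1/2 | 13/25 |
| $s_1,2$ | $\top$: 1350 (1250); $s_4$: 150 (50) | 1/2, 1/2 | 13/25 |
| $s_2,1$ | $s_3$: 25 (0) | 1 | 1/25 |
| $s_2,2$ | $s_4$: 25 (25) | 1 | 1/25 |
| $s_3,1$ | $\top$: 51 (50); $\bot$: 24 (0) | 1/25, 24/25 | 1/25 |
| $s_4,1$ | $\top$: 79 (75); $\bot$: 96 (0) | 1/25, 24/25 | 1/25 |

**Proposition 2.** *For these data and $\tau=J(Q)$, every $\tau$-optimal policy has $V^{\hat P}_\pi(s_0)<0.9995\,p$.*

**The Budget Must Be Shared.** The rectangular hull of $\mathcal P_\tau$ consists of the kernels with $N(x)\,\mathrm{KL}(\hat P(\cdot\mid x)\|Q(\cdot\mid x))\le\tau$ for each visited $x$ separately.

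**Proposition 3.** *For every $\tau>0$ and $\epsilon\in(0,1)$, there are data forming a tree, with $p>1/2$, for which every optimal policy against the rectangular hull succeeds with probability $\epsilon$ under $\hat P$.*

**The Budget Must Cover the Reward.** GIRO keeps its reward model fixed. When success is the only reward, this is the setting above. With several reward levels, the situation changes.

**Proposition 4.** *Fix $\tau>0$. For all small $\epsilon>0$, there is a one-step problem with fixed terminal rewards $0,\epsilon^2,1$ in which the $\tau$-optimal policy earns, under $\hat P$, at most $4\epsilon$ times the average reward of the data.*

Replacing a reward $R$ by a Bernoulli$(R)$ outcome that is modeled within the budget, as in Section 3, restores Theorem 1. Russo (2026) uses the same relabeling for success conditioning.

## 7 CONCLUSION

In finite goal-reaching MDPs, an oversized log-loss budget costs less than 5.6% of the success rate of the data, and it costs nothing at moderate budgets or on trees. We have not determined the best constant, which lies between $2e^{-3/4}$ and $0.9995$. The results concern exact optimizers and unrestricted kernels. Whether they extend to restricted neural model classes remains open.

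## A THEORETICAL PROOFS

We use two standard facts. The first is Gibbs' inequality: for nonnegative vectors with $\sum_i\beta_i\le\sum_i\alpha_i$, we have $\sum_i\alpha_i\log(\alpha_i/\beta_i)\ge0$, with equality only if $\alpha=\beta$.

For the second, call $U\ge0$ *superharmonic for $(\pi,Q)$* if $U(\top)=1$ and $U(s)\ge\sum_{a,s'}\pi(a\mid s)Q(s'\mid s,a)U(s')$ on $\mathcal S$. Then $V_\pi^Q$ is the smallest such function.

### A.1 Structure of Optimal Policies

Let $\nu$ be a selection of mass $m$, and put

$$D(\nu,\pi)=\sum_{s,a}\nu(s,a)\log\frac{\nu(s,a)}{\nu(s)\pi(a\mid s)}.$$

Suppose that $D(\nu,\pi)$ and $J(Q)$ are finite. Let $U\ge0$ satisfy $U(\top)=1$ and be positive at both ends of every selected transition. Expanding the definitions and applying (1) to $\log U$ gives

$$\begin{aligned}&J(Q)+I(\nu)+D(\nu,\pi)+m\log U(s_0)\\&\qquad=\sum_e\nu_e\log\frac{\nu_e}{\nu(s)\pi(a\mid s)Q_eU(s')/U(s)}+\sum_e\omega_e\log\frac{\omega_e}{\omega(x)Q_e}.\end{aligned}\tag{4}$$

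If $U$ is superharmonic for $(\pi,Q)$, both sums are nonnegative by Gibbs' inequality.

*Proof of Lemma 1.* Here $D(\nu,\pi)=0$. For $Q\in\mathcal P_\tau$, apply (4) with $U=\epsilon+(1-\epsilon)V_\pi^Q$ and let $\epsilon\downarrow0$. □

*Proof of Proposition 1.*

**Step 1: a convex program.** For each $s$, fix a finite nonempty set $\Pi_s$ of action distributions. Call a state *live* if it can reach $\top$ along transitions $(s,a,s')$ with $N_e>0$ and $\sigma(a)>0$ for some $\sigma\in\Pi_s$. Suppose $s_0$ is live.

The variables are $q_e>0$ for transitions with $N_e>0$, and $V(s)>0$ for live $s$. Set $V(\top)=1$, and set all other entries of $q$ and $V$ to zero. Minimize $\log V(s_0)$ subject to

$$\sum_eN_e\log\frac{\hat P_e}{q_e}\le\tau,\qquad\sum_{s'}q_{x,s'}\le1,\qquad\sum_{a,s'}\sigma(a)\,q_{s,a,s'}\frac{V(s')}{V(s)}\le1,$$

for all $x$, all live $s$ and all $\sigma\in\Pi_s$.

This program is smooth and convex in $(\log q,\log V)$. It is strictly feasible at $q=e^{-\epsilon}\hat P$ and $V=1$ for small $\epsilon>0$. The first two constraints bound $q$ away from zero. The third, applied along paths to $\top$, then bounds $V$ away from zero. Replacing $V$ by $\min(V,1)$ preserves feasibility. Hence there is a minimizer with $V\le1$, and it satisfies the KKT conditions (Boyd & Vandenberghe, 2004, Section 5.5.3).

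Let $\lambda,\alpha_x,\beta_{s,\sigma}\ge0$ be the multipliers of the three constraint families. Put

$$\tilde\nu_e=\sum_{\sigma\in\Pi_s}\beta_{s,\sigma}\,\sigma(a)\,q_e\frac{V(s')}{V(s)}$$

for live $s$, and $\tilde\nu_e=0$ otherwise. Stationarity in $\log V$ says that $\tilde\nu$ is a flow of mass 1. Stationarity in $\log q$ says that $\tilde\nu_e+\alpha_xq_e=\lambda N_e$. Thus $\lambda>0$, the budget is tight, and $\nu=\tilde\nu/\lambda$ is a selection with $\omega_e=\alpha_xq_e/\lambda$.

Complete $q$ to a kernel $Q$ by sending all missing mass to $\bot$. A row with missing mass has $\alpha_x=0$, so $\omega(x)=0$ and $N_{x,\bot}=0$. Therefore $J(Q)=\tau$, and (C2) holds. The function $V$ is superharmonic for $(\pi,Q)$ whenever $\pi(\cdot\mid s)\in\Pi_s$ for all $s$. At states that are not live, both sides of that inequality vanish. Finally, complementary slackness gives $\tilde\nu(s)=\sum_\sigma\beta_{s,\sigma}$.

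**Step 2: existence and value.** Let each $\Pi_s$ consist of all point masses. The state $s_0$ is live because $p>0$. Step 1 gives (C1) and (C2). Complementary slackness gives $\tilde\nu(s,a)=\beta_{s,a}$, and hence (C3).

Now let $(Q,V,\nu)$ be any certificate, and let $\pi$ clone $\nu$. With $U=V$, the right side of (4) vanishes, so $\tau+I(\nu)+m\log v=0$. Lemma 1 gives $\Psi_\tau(\pi)\ge v$. By (C1), no policy has value above $v$ under $Q$. This proves (2).

**Step 3: all optimal policies.** Let $\pi$ be $\tau$-optimal, and take $\Pi_s=\{\pi(\cdot\mid s)\}$. The state $s_0$ is live, since otherwise $V_\pi^{\hat P}(s_0)=0<v$. Step 1 gives $(Q',V',\nu')$ for which the right side of (4) vanishes. Writing $m'$ for the mass of $\nu'$, we have

$$\tau+I(\nu')+D(\nu',\pi)+m'\log V'(s_0)=0,\qquad V'(s_0)\ge V_\pi^{Q'}(s_0)\ge v.$$

By (C1) and $J(Q)<\infty$, the function $V$ is positive at all live states. We may therefore apply (4) to $(\nu',\pi,Q,V)$. Its left side is at most zero, so both sums vanish. This gives (C2) for $\nu'$, and

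$$\nu'_e=\nu'(s)\pi(a\mid s)Q_eV(s')/V(s)\qquad\text{whenever }\nu'(s)>0.$$

Summing over $s'$ and using (C1) gives $\nu'(s,a)\le\nu'(s)\pi(a\mid s)$. Both sides have the same sum over $a$, so equality holds. Thus $\pi$ clones $\nu'$, and (C3) follows. □

### A.2 Luck Comparison

Fix a certificate with $v<p<1$, and fix $\theta\in(0,1)$. We first prove three auxiliary lemmas.

**Lemma 3.** *We have $(1-m)v\ge p-m$ and $\mathrm{kl}(p\|v)\le\tau$.*

*Proof.* By (C1) and (C2), $\sum_e\omega_e[V(s)-V(s')]\ge0$. The flow $\omega$ has mass $1-m$ and $\omega(\top)=p-m$, so (1) gives the first claim.

For $\kappa\ge0$, let $f=1+\kappa V$. By (C1), $\sum_{s'}Q_ef(s')/f(s)\le1$. Gibbs' inequality and (1) give

$$\tau=J(Q)\ge\sum_eN_e\log\frac{f(s')}{f(s)}=p\log(1+\kappa)-\log(1+\kappa v).$$

At $\kappa=(p-v)/(v(1-p))$, the right side equals $\mathrm{kl}(p\|v)$. □

Next, let $y_0=\sqrt{1-\theta}$ and define, for $y\ge0$,

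$$g(y)=\frac{y^2}{(1+y)(1-\theta+y)},\qquad \hat g(y)=\begin{cases}y/(1+y_0)^2,&y\le y_0,\\ g(y),&y\ge y_0.\end{cases}$$

**Lemma 4.** *The function $\hat g$ is concave, satisfies $g\le\hat g\le1$, and equals $g$ on $[1,\infty)$. Moreover,*

$$\int_0^\infty(\hat g-g)(y)\,\frac{dy}y\le\Delta.$$

*Proof.* The ratio $g(y)/y=(1+y_0^2+y+y_0^2/y)^{-1}$ is maximal at $y_0$, where it equals $(1+y_0)^{-2}$. So the linear piece lies above $g$ and is tangent to it at $y_0<1$. Also $g$ is increasing and at most 1. Partial fractions give

$$g''(y)=-\frac2\theta\Big[\frac1{(1+y)^3}-\frac{y_0^4}{(y_0^2+y)^3}\Big].$$

For $y\ge y_0$ we have $(y_0^2+y)/(1+y)\ge y_0\ge y_0^{4/3}$, so $g''(y)\le0$. This proves concavity.

With $y=y_0t$ and $B=y_0+1/y_0\ge2$, the integral equals

$$\int_0^1\Big[\frac1{B+2}-\frac1{B+t+1/t}\Big]dt.$$

The integrand decreases in $B$. At $B=2$, the integral is $\frac14-\int_0^1\frac{t\,dt}{(1+t)^2}=\frac34-\log2$. □

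Set $G(\alpha,\beta)=\alpha\,\hat g(\beta/\alpha)$ for $\alpha>0$ and $\beta\ge0$, with $G(0,\beta)=0$. This function is concave and positively homogeneous, hence superadditive. Being nonnegative, it is also nondecreasing in both arguments.

We now decompose luck over the levels of $V$. The device is the potential function of a martingale, familiar from Tanaka's formula and from Chacon & Walsh (1976). Let $\varphi$ be continuous and convex on $[0,\infty)$ and $C^2$ on $(0,\infty)$. For a finitely supported random variable $Y\ge0$, Taylor's formula gives

$$\mathbb E\varphi(Y)-\varphi(\mathbb EY)=\int_0^\infty\varphi''(u)\big[\min(\mathbb EY,u)-\mathbb E\min(Y,u)\big]du.\tag{5}$$

For a pair $x=(s,a)$, let $Y_x=V(s')$ with $s'\sim Q(\cdot\mid x)$, and put

$$L_x(u)=\min(\mathbb EY_x,u)-\mathbb E\min(Y_x,u)\ \ge0.$$

This vanishes for $u\ge1$. Let $d(x)=\nu(x)/V(s)$ if $\nu(x)>0$, and $d(x)=0$ otherwise.

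**Lemma 5 (Conservation at each level).** *For $u\in(0,1)$,*

$$\sum_xd(x)L_x(u)=m\big[\min(1,u/v)-u\big],\qquad\sum_x\omega(x)L_x(u)\le(1-m)\min(v,u)-(p-m)u.$$

*Proof.* If $\nu(x)>0$, summing (C3) gives $\mathbb EY_x=V(s)$. Let $f=\min(1,u/V)$, with $f=1$ where $V=0$. Then (C3) gives

$$d(x)L_x(u)=\sum_{s'}\nu_e[f(s)-f(s')].$$

Summing over $x$ and applying (1) proves the equality.

With $f=\min(V,u)$ instead, (C1) and (C2) give $\omega(x)L_x(u)\le\sum_{s'}\omega_e[f(s)-f(s')]$. Applying (1) to $\omega$ proves the inequality. □

#### A.2.1 Proof of Lemma 2 for General Data

**Step 1: the luck of one pair.** Write $\eta(t)=t\log t$. For $z\ge0$, define

$$\varphi_z(u)=\eta(\theta u)+\eta(z+(1-\theta)u)-\eta(z+u).$$

This expression is positively homogeneous in $(u,z)$, and

$$\varphi_z''(u)=\frac{\theta z^2}{u(z+u)(z+(1-\theta)u)}=\frac\theta u\,g(z/u).$$

Let $I_x$ be the contribution of $x$ to $I(\theta\nu)$. It vanishes if $\nu(x)=0$. Otherwise put $z=\omega(x)/d(x)$. By (C2) and (C3),

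$$(\nu_e,\omega_e)=d(x)Q_e\cdot(V(s'),z),\qquad(\nu(x),\omega(x))=d(x)\cdot(V(s),z).$$

The definition of luck, homogeneity and (5) now give

$$I_x=d(x)\big[\mathbb E\varphi_z(Y_x)-\varphi_z(\mathbb EY_x)\big]=\theta\int_0^1d(x)L_x(u)\,g(z/u)\,\frac{du}u.\tag{6}$$

Hence, for every $x$,

$$I_x\le\theta\int_0^1G\Big(d(x)L_x(u),\ \frac{\omega(x)L_x(u)}u\Big)\frac{du}u.$$

**Step 2: summing over pairs.** Let $k_q(w)=\min(1,w)-qw$. Sum over $x$, use superadditivity and monotonicity of $G$ together with Lemma 5, and substitute $u=vw$. This gives

$$\frac{I(\theta\nu)}{\theta m}\le F(1/m),\qquad F(r):=\int_0^{1/v}G\Big(k_v(w),\ (r-1)\min(1,1/w)-(pr-1)\Big)\frac{dw}w.\tag{7}$$

We consider $F$ on $[1/p,r_v]$, where $r_v=(1-v)/(p-v)$. This interval contains $1/m$ by Lemma 3. On it,

$$q=q(r)=\frac{pr-1}{r-1}$$

increases from $0$ to $v$. The second argument of $G$ in (7) equals $(r-1)k_q(w)/w\ge0$. It is affine in $r$, so $F$ is concave.

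**Step 3: comparison with one coin.** Let $F_0(r)=(r/\theta)I_0(\theta/r)$. It is convex, being the perspective of a convex function. We claim that

$$F_0(r)=\int_0^{1/q}k_q(w)\,g\Big(\frac{r-1}w\Big)\frac{dw}w.\tag{8}$$

For $q>0$, apply (5) to $\varphi_{r-1}$, with $Y=1/q$ with probability $q$ and $Y=0$ otherwise. The right side of (5) is $\theta$ times the integral in (8). By homogeneity, its left side is

$$q\,\varphi_{r-1}(1/q)-\varphi_{r-1}(1)=r\big[\eta(p-\theta/r)-\eta(p)-\eta(1-\theta/r)\big]=rI_0(\theta/r).$$

This proves (8) as an identity in $(r,q)$, where $p=(1+(r-1)q)/r$. The case $q=0$ follows by monotone convergence at fixed $r$.

Since $q\le v$, we have $k_v\le k_q\le1$ and $1/v\le1/q$. Monotonicity of $G$, identity (8) and the substitution $y=(r-1)/w$ give

$$F(r)\le\int_0^{1/q}k_q(w)\,\hat g\Big(\frac{r-1}w\Big)\frac{dw}w\le F_0(r)+\int_{pr-1}^\infty(\hat g-g)(y)\,\frac{dy}y.\tag{9}$$

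By Lemma 4, $F\le F_0+\Delta$. Together with (7), this is the first claim of Lemma 2.

**Step 4: removing the error term.** Suppose $v>p/(2-p)$, which is equivalent to $r_v>2/p$. The function $E=F-F_0$ is concave. By (9) and Lemma 4, $E\le0$ on $[2/p,r_v]$. At $r_v$ we have $q=v$, so (7), (8) and $\hat g\ge g$ give $E(r_v)\ge0$.

If $E(r)>0$ for some $r<2/p$, concavity between $r$ and $r_v$ would force $E(2/p)>0$, a contradiction. Thus $E\le0$ on the whole interval, and $I(\theta\nu)\le I_0(\theta m)$. □

#### A.2.2 Proof of Lemma 2 for Trees

For $\alpha>0$, $\beta\ge0$ and $u\in(0,1]$, put

$$\Gamma(\alpha,\beta;u)=\alpha\int_0^\theta\log\frac{(1-t)\alpha+\beta}{(1-t)\alpha+u\beta}\,dt,$$

and let $\Gamma=0$ whenever $\alpha=0$. As a function of $y=\beta/\alpha$, the integrand is nonnegative and bounded, with second derivative

$$-(1-t+y)^{-2}+\big((1-t)/u+y\big)^{-2}\le0.$$

So $\Gamma$ is superadditive in $(\alpha,\beta)$ for fixed $u$.

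Direct integration shows that $\varphi_z(u)+\Gamma(u,z;u)$ is linear in $u$. The first equality in (6) therefore becomes

$$I_x=\Gamma(\nu(x),\omega(x);V(s))-\sum_{s'}\Gamma(\nu_e,\omega_e;V(s')).$$

This also holds when $\nu(x)=0$. Summing over $x$ and using superadditivity over the actions at each state,

$$I(\theta\nu)\le\sum_s\Gamma(\nu(s),\omega(s);V(s))-\sum_e\Gamma(\nu_e,\omega_e;V(s')).$$

In a tree, the term of each visited $s\ne s_0$ cancels that of the transition entering it. Transitions into $\top$ and $\bot$ contribute zero. Hence

$$I(\theta\nu)\le\Gamma(m,1-m;v)=\int_0^{\theta m}\log\frac{1-t}{m+(1-m)v-t}\,dt\le I_0(\theta m),$$

where the last step uses Lemma 3. □

### A.3 Policy Improvement

*Proof of Theorem 1.* By Proposition 1, $\pi$ clones the selection $\nu$ of a certificate, and $v=\Psi_\tau(\pi)$.

If $p=1$, then $N$ is a selection with mass 1 and zero luck. Lemma 1 and (2) force $m=1$ and $I(\nu)=0$. Lemma 1 then gives $\Psi_{\tau'}(\pi)\ge e^{-\tau'}=\ell(1,\tau')$.

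Now let $p<1$ and $\tau'\in(0,\tau]$, and put $q=\ell(p,\tau')\in(0,p)$. If $q\le v$, then $\Psi_{\tau'}(\pi)\ge\Psi_\tau(\pi)\ge q$, as required. Otherwise $v<q<p$, and Lemma 3 gives

$$0<j:=\frac{p-q}{1-q}<\frac{p-v}{1-v}\le m.$$

We have $\tau'=\mathrm{kl}(p\|q)$ and $I_0(j)=\eta(p-j)-\eta(p)-\eta(1-j)$. Substituting $p-j=q(1-j)$ and $1-j=(1-p)/(1-q)$ yields

$$\tau'+I_0(j)=j\log(1/q).$$

Take $\theta=j/m$. The policy $\pi$ clones the selection $\theta\nu$, which has mass $j$. By Lemmas 1 and 2,

$$\log\Psi_{\tau'}(\pi)\ge-\frac{\tau'+I_0(j)}j-\Delta=\log q-\Delta.$$

Since $e^{-\Delta}=2e^{-3/4}$, this is (3). The case $\tau'=0$ follows from $\Psi_0\ge\Psi_{\tau'}$ by letting $\tau'\downarrow0$.

In cases (a) and (c), Lemma 2 removes $\Delta$. In case (b), the threshold equals $\mathrm{kl}(p\,\|\,p/(2-p))$. If $v\ge p$, then (a) holds trivially. If $v<p$, then (a) follows from $\mathrm{kl}(p\|v)\le\tau$. □

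*Proof of Theorem 2.* Put an independent uniform prior on each row of the kernel. Let $M_t$ be the mixture likelihood of the first $t$ transitions divided by their likelihood under $P^\star$. This is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $\sup_tM_t\le1/\delta$ with probability at least $1-\delta$.

Consider a row with $n_x$ observations and $k=|\mathcal S|+2$ outcomes, and let $C$ be the multinomial coefficient of its counts. Its maximum likelihood is at most $1/C$, and its mixture likelihood is $1/\big(C\binom{n_x+k-1}{k-1}\big)$. Their ratio is therefore at most $(T+1)^{k-1}$. Multiplying over rows gives $J(P^\star)\le\tau_n$ on the above event.

On that event, Theorem 1 with $\tau'=\tau_n$ gives, for all $\tau\ge\tau_n$,

$$V_\pi^{P^\star}(s_0)\ge\Psi_{\tau_n}(\pi)\ge c\big(p-\sqrt{\tau_n/2}\big).$$

This is trivially true if $p=0$. By Hoeffding's inequality, with probability at least $1-\delta$,

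$$p\ge V_\mu^{P^\star}(s_0)-\sqrt{\log(1/\delta)/(2n)}\ge V_\mu^{P^\star}(s_0)-\sqrt{\tau_n/2}.$$

A union bound completes the proof. □

### A.4 Verification of the Examples

*Proof of Proposition 2.* Divide the counts in Table 1 by 2850 to obtain $N$ and $\nu$. Both are flows. In each listed row, (C1) holds with equality, the unselected counts are a multiple of $Q_e$, and the selected counts are a multiple of $Q_eV(s')$. So the table is a certificate.

Let $(Q,V,\nu')$ be another certificate. In each row with two successors, the equations

$$N_e=Q_e\big[\omega'(x)+\nu'(x)V(s')/V(s)\big]$$

determine $\nu'(x)$ and $\omega'(x)$, because the two successors have different values. Conservation at $s_3$ and $s_4$ then determines the rows of $s_2$. Thus $\nu'=\nu$.

By Proposition 1, every $\tau$-optimal policy clones $\nu$. It is uniform at $s_1$ and takes action 2 at $s_2$. Under $\hat P$, its expected number of failures in 2850 episodes is

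$$1400\cdot\frac1{26}\cdot\frac{24}{75}+\Big(1400\cdot\frac1{10}+50\Big)\frac{96}{175}=\frac{224}{13}+\frac{3648}{35}>121.4.$$

Its success probability divided by $p$ is therefore below $2728.6/2730<0.9995$. □

*Proof of Proposition 3.* Let half of the episodes take action 1 at $s_0$ and reach $\top$ through a chain of $h$ deterministic transitions. Let the other half take action 2, which ends the episode and succeeds with probability $\epsilon$. Then $p=(1+\epsilon)/2$.

The hull contains the kernel that survives each chain transition with probability $e^{-2\tau}$, lets action 2 succeed with probability $\ell(\epsilon,2\tau)>0$, and otherwise fails. By data processing, action 2 succeeds with at least this probability under every kernel in the hull. Choose $h$ so that $e^{-2\tau h}<\ell(\epsilon,2\tau)$. Then every optimal policy takes action 2 surely. □

*Proof of Proposition 4.* Each of two actions appears in half of the data. Action 1 always earns $\epsilon^2$. Action 2 earns 1 with probability $\epsilon$, and 0 otherwise. The average reward is at least $\epsilon/2$.

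Moving probability from an unobserved outcome to the zero-reward outcome increases neither the loss nor the return. So the adversary minimizes $\pi_1\epsilon^2q_1+\pi_2q_2$ over $(q_1,q_2)\in[0,1]^2$ in the convex set

$$\log(1/q_1)+\mathrm{kl}(\epsilon\|q_2)\le2\tau.$$

For small $\epsilon$ we have $\mathrm{kl}(\epsilon\|\epsilon^2)<2\tau$. The constraint is therefore tight at $(q_1,q_2)=(v/\epsilon^2,v)$ for some $v\in(0,\epsilon^2)$. At this point every policy earns $v$. By the first-order condition, the point is a minimizer exactly when

$$\frac{\pi_2}{\pi_1}=\frac{\epsilon-v}{1-v}.$$

That policy has robust value $v$, and every other policy has a smaller one. It has $\pi_2\le\epsilon$, so its return under $\hat P$ is at most $2\epsilon^2$. This is at most $4\epsilon$ times the average reward of the data. □
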